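# Learning Latent Directed Information Graphs from Logarithmically Many Observed Processes

Claude

*Autonomous unpublished manuscript*

**A minimal latent directed information polytree has fewer hidden than observed processes. We ask how few processes must be observed when the hidden part is a network with feedback and the dynamics have no parametric form. For a random regular network of $N$ hidden processes, the answer is $\Theta(\log N)$. The upper bound rests on a higher-order discrepancy, which detects when several observed processes can first share a common source and is exact for an open and dense set of dynamics. The lower bound holds for every learning method. Discrepancies of fixed order $k$ require $N^{\Theta(1/k)}$ observed processes, and pairwise ones require at least about $\sqrt N$. We also characterize the graphs that these discrepancies determine and bound the sample complexity.**

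## 1 Introduction

A directed information graph describes which processes in a stochastic system influence the future of which others (Quinn, Kiyavash, & Coleman, 2015). When only some processes are recorded, learning the graph includes finding the hidden processes and the arrows among them.

Etesami, Kiyavash, and Coleman (2016) approached this problem through timing. Their processes start independently, and influence crosses at most one arrow per time step. The first time at which one observed process depends on another thus locates their common ancestor. From these times, called discrepancies, they recover polytrees in which every hidden node has at least two children. With $m$ observed nodes, such a polytree has at most $m-1$ hidden ones.

This article asks whether that ratio is a limit of timing or only of polytrees. Our main result is that timing can reveal exponentially many hidden processes. In a random regular network of $N$ hidden processes, $O(\log N)$ randomly attached observed processes, recorded for $O(\log N)$ steps, determine every node and every arrow. No method succeeds with $o(\log N)$.

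The hidden network has many feedback cycles, and almost none of its nodes has an observed child. The mechanisms may be nonlinear and time varying, with arbitrary memory. We need a faithfulness condition, which we prove to be typical on infinite alphabets and verify for classes of spiking and heavy-tailed systems.

Section 2 reviews earlier work, and section 3 fixes the model. Sections 4 and 5 introduce the onset set of a graph and recover the graph from it. Section 6 reads the onset set from the observed law. Section 7 contains the main results, section 8 treats finite samples, and section 9 concludes.

## 2 Related Work

Methods that recover hidden nodes usually restrict their topology. Etesami et al. (2016) and Sepehr and Materassi (2019) treat polytrees. Salehkaleybar, Etesami, Kiyavash, and Zhang (2018) treat autoregressive models whose hidden part is acyclic and no larger than the observed part. Mogensen and Hansen (2020) allow arbitrary hidden structure but describe only its projection onto the observed nodes.

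Other methods restrict the mechanisms. Dai, Albrecht, Spirtes, and Zhang (2026) allow arbitrary hidden nodes and cycles in linear nongaussian models. Yao, Sun, Ho, Sun, and Zhang (2022) allow nonparametric hidden dynamics, provided that the observation is an invertible function of the hidden state. We know of no earlier nonparametric result that recovers a hidden network exponentially larger than the observed set.

Common ancestors of several variables were inferred from entropy inequalities by Steudel and Ay (2015). Renou et al. (2019) used the inequality of Finner (1992) to rule out network topologies, and our test is theirs, applied to truncated trajectories. We show that it typically detects every common ancestor, at the earliest possible times. Our notion of typicality is that of Boeken, Forré, and Mooij (2024), who treat conditional independence. The use of extreme events to expose ancestry appears in Gnecco, Meinshausen, Peters, and Engelke (2021). Theorem 1 below adapts the reductions of latent variables in Evans (2016).

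Mathieu and Zhou (2021) reconstruct undirected random regular graphs from distances to $\log N(\log\log N)^{2+\epsilon}$ landmarks. Their nodes are known and the distances are given. Our rule for drawing arrows and the exploration in lemma 4 follow their approach. Anandkumar, Hassidim, and Kelner (2013) approximate random graphs with hidden nodes from pairwise measurements among polynomially many participants, and they prove a counting lower bound of the kind used in theorem 5.

## 3 Preliminary

Let $G=(V,E)$ be a finite directed graph with at least two nodes and no self-loops. Cycles are allowed. The nodes are divided into the observed set $O=\{1,\dots,m\}$ and the hidden set $L$. Graphs that differ only in the names of hidden nodes are identified. We write $\mathcal{PA}(v)$ and $\mathcal{CH}(v)$ for the parents and children of $v$. The length of a shortest directed path from $u$ to $v$ is $d(u,v)$, which is $\infty$ if there is none.

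Node $v$ carries a process $X_{v,1},\dots,X_{v,n}$, whose first $t$ values are denoted by $X_v^t$. Its alphabet is a finite set, $\mathbb N$, or $\mathbb R$. A *system* on $G$ is a family of kernels $K_{v,t}$, with joint law

$$P=\prod_{t=1}^n\prod_{v\in V}K_{v,t}\big(dx_{v,t}\mid x_v^{t-1},x_{\mathcal{PA}(v)}^{t-1}\big).\tag{3.1}$$

This is the strictly causal factorization used by Etesami et al. (2016). In particular, the initial values are independent. A system is *positive* if all its kernels have positive densities. The *observed law* is the marginal of $P$ on $O$.

**Lemma 1.** *Every system can be realized with independent variables $(\xi_v)_{v\in V}$ so that $X_i^t$ is a function of $\{\xi_v:d(v,i)<t\}$. If all alphabets are finite, each $\xi_v$ can be taken to have finitely many values.*

**Proof.** Write $X_{v,t}$ as a function of its conditioning history and an independent uniform variable. Let $\xi_v$ collect the uniform variables of $v$, and use induction on $t$. For finite alphabets, keep only the resulting table of responses to all histories. ∎

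**Lemma 2** (Finner, 1992). *Let events $A_1,\dots,A_k$ be determined by subsets of a finite family of independent variables. If each variable belongs to at most $q\ge1$ of these subsets, then $P(\bigcap_iA_i)\le\prod_iP(A_i)^{1/q}$.*

## 4 Onset Sets of Latent Graphs

A *deadline vector* is an element $a$ of $\{0,\dots,n-1,\infty\}^O$. Its *order* is the number of its finite entries. Vectors are compared entrywise.

**Definition 1.** *The profile of a node $v$ is $\mathbf d_v=(d(v,i))_{i\in O}$. The onset set of $G$ is the set of deadline vectors*
$$\mathcal U(G)=\{a:\mathbf d_v\le a\text{ for some }v\in V\}.$$

Thus $a\in\mathcal U(G)$ when a single node can reach each observed $i$ within $a_i$ steps. Every vector of order at most one belongs to $\mathcal U(G)$.

**Example 1.** Give three observed nodes either one common hidden parent or one hidden parent for each pair. The two onset sets agree on vectors of order two. Only the first contains $(1,1,1)$.

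When the observed nodes have no children, the onset set is all that the observed law can reveal.

**Theorem 1.** *Suppose that $\mathcal U(G)\subseteq\mathcal U(G')$ and that the observed nodes of $G'$ have no children. For every system on $G$, some system on $G'$ has the same observed law. If the first has finite alphabets, so can the second.*

**Proof.** See appendix A.

## 5 Recovery of Latent Graphs

**Definition 2.** *For distinct nodes $u,v$, the rivals of the ordered pair $(u,v)$ are the nodes in $(\{u\}\cup\mathcal{CH}(u))\setminus\{v\}$. A witness for the pair is an observed node $i$ with $d(v,i)<d(w,i)$ for every rival $w$. The graph is learnable if every pair has a witness.*

On polytrees, this is exactly the learnability condition of Etesami et al. (2016).

**Lemma 3.** *A polytree is learnable if and only if every hidden node has at least two children.*

**Proof.** If a hidden $v$ has no child, no pair $(u,v)$ has a witness. If its only child is $u$, then $(u,v)$ has none.

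Conversely, fix $(u,v)$. If $v$ is observed, it is its own witness. Otherwise, delete $v$, and choose a child of $v$ outside the component containing $u$. Following arrows from that child leads to an observed node $i$. All rivals lie in the component of $u$, so any path from them to $i$ passes through $v$. ∎

**Example 2.** Take a two-way hidden path $h_1\rightleftarrows\cdots\rightleftarrows h_p$ with arrows $h_1\to1$ and $h_p\to2$. The profile of $h_j$ is $(j,p+1-j)$. This graph is learnable for every $p$, with only two observed nodes.

Let $D$ be the largest finite entry of a profile of $G$.

**Theorem 2.** *Let $n\ge D+2$. Then $G$ is the unique graph with the fewest nodes among those with onset set $\mathcal U(G)$ if and only if $G$ is learnable. In that case:*

1. *The map $v\mapsto\mathbf d_v$ is a bijection onto the minimal elements of $\mathcal U(G)$.*
2. *For $u\ne v$, there is an arrow $u\to v$ if and only if $\mathbf d_u\le\mathbf d_v+1$.*
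3. *If all in-degrees are at most $\Delta$, algorithm 1 recovers $G$ with $O\big(|V|(\Delta+1)(m^{\Delta+1}+mn)\big)$ tests of membership in $\mathcal U(G)$.*

**Proof.** See appendix B.

### 5.1 Structure Recovery Algorithm

The algorithm starts at the observed nodes and works backward through parents. Given $a\in\mathcal U(G)$, the subroutine **Lower**$(a)$ decreases each entry in turn as far as membership allows. It returns a minimal element after at most $mn$ tests. Let $e_i$ have entry $0$ at $i$ and $\infty$ elsewhere.

**Algorithm 1: Graph$(\mathcal U)$.**

1. Create the nodes **Lower**$(e_i)$ for $i\in O$.
2. Choose an unprocessed node $b$, and set $B=\{b\}$.
3. For each choice of indices $(i_c)_{c\in B}$ in $O$, form the largest deadline vector $a\le b+1$ with $a_{i_c}<c_{i_c}$ for all $c\in B$, if one exists. As soon as such an $a$ lies in $\mathcal U$, add **Lower**$(a)$ to $B$ and restart this step.
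4. Create the members of $B\setminus\{b\}$ that are new, and draw an arrow from each member of $B\setminus\{b\}$ to $b$. Mark $b$ as processed.
5. If an unprocessed node remains, return to step 2.

## 6 Higher-Order Discrepancy Measure

**Definition 3.** *A deadline vector $a$ of order $k\ge2$ is coincident if there are events $A_i$, one for each finite entry and determined by $X_i^{a_i+1}$, such that*
$$P\Big(\bigcap_iA_i\Big)>\prod_iP(A_i)^{1/(k-1)}.\tag{6.1}$$
*Vectors of order at most one are coincident by convention. A system on $G$ is faithful if its coincident vectors are exactly $\mathcal U(G)$.*

For $k=2$, coincidence means dependence. The directed measure $\gamma(\mathbf X_i,\mathbf X_j)$ of Etesami et al. (2016) is the least $s$ for which the order-two vector with $a_i=s$ and $a_j=n-1$ is coincident, or $-1$ if there is none.

We measure the distance between two systems by the supremum, over nodes, times, and histories, of the total variation distance between their kernels.

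**Theorem 3.** *In every system on $G$, all coincident vectors belong to $\mathcal U(G)$. If the alphabets are all $\mathbb N$ or all $\mathbb R$, the faithful systems are open and dense, both among all systems on $G$ and among the positive ones.*

**Proof.** See appendix C.

The next two examples give explicit faithful classes. In both, fix $a\in\mathcal U(G)$ of order at least two and a node $v$ with $\mathbf d_v\le a$.

**Example 3** (heavy tails). Let $X_{w,t}=f_{w,t}+\zeta_{w,t}$. The noises are independent and nonnegative, with $P(\zeta_{w,t}>x)=\Theta(x^{-\kappa})$ for a common $\kappa>0$. Each $f_{w,t}\ge0$ is a function of the history in equation 3.1. Suppose that it is at least $c>0$ times each parent's latest value, and at most a constant times one plus its largest argument.

Let $A_i=\{X_{i,d(v,i)+1}>x\}$. Every variable is at most a constant times one plus the largest noise, so $P(A_i)=O(x^{-\kappa})$. Also $X_{i,d(v,i)+1}\ge c^{d(v,i)}\zeta_{v,1}$, so $P(\bigcap_iA_i)=\Omega(x^{-\kappa})$. Inequality 6.1 holds for large $x$. Hence every such system is faithful.

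**Example 4** (spiking). Let the processes be binary, with three properties:

- Each node fires at time 1 with probability at least $\theta\epsilon$.
- While a node and its parents have been silent, it fires with probability at most $\epsilon$.
- One step after a parent fires, it fires with probability at least $\theta$.

Let $a$ have order at most $k$, and let $A_i=\{X_{i,d(v,i)+1}=1\}$. The first spike in the network is spontaneous, so $P(A_i)\le|V|n\epsilon$. Relaying a spike from $v$ along shortest paths involves at most $kn$ nodes, so $P(\bigcap_iA_i)\ge\epsilon\theta^{kn}$. If

$$0<\epsilon\le\Big(\frac{\theta^{kn}}{2|V|n}\Big)^k,\tag{6.2}$$

the right side of inequality 6.1 is at most $(|V|n\epsilon)^{k/(k-1)}\le\epsilon\theta^{kn}/2$. The inequality then holds with margin $\epsilon\theta^{kn}/2$. Taking $k=m$ gives faithful binary systems on every graph.

Some principle of parsimony is unavoidable. By theorem 1, a single hidden hub can imitate any graph whose observed nodes have no children. The next statement makes the principle explicit and assumes nothing about competing explanations.

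**Corollary 1.** *Let a faithful system run on a learnable graph $G$, with $n\ge D+2$. Every graph able to generate its observed law has an onset set containing $\mathcal U(G)$. Among those attaining this least onset set, $G$ is the only one with the fewest nodes.*

**Proof.** Combine theorems 2 and 3. ∎

## 7 Number of Observed Processes

Fix $\Delta\ge3$, and let $\pi_1,\dots,\pi_\Delta$ be independent uniform permutations of $N$ hidden nodes. Draw the arrows $v\to\pi_j(v)$, deleting loops and repetitions, and call the result $H$. Form $G$ by adding $m$ observed nodes, each with one independent uniform parent in $H$ and no children. "With high probability" means with probability $1-o(1)$ as $N\to\infty$.

**Theorem 4.**

1. *Let $m\ge1500\Delta^2\ln N$ and $n\ge17\ln N$. With high probability, $G$ is learnable, and algorithm 1 recovers it from the observed law of every faithful system on it. When $m,n=O(\log N)$, it uses $O(N\log^{\Delta+1}N)$ tests.*
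2. *Let $m\le\frac{\Delta-1}{6}\ln N$, with $n$ arbitrary. One can assign a faithful system to each graph so that every estimator, even given the exact observed law, recovers $G$ with probability $o(1)$. Against estimators using any prescribed finite number of samples, these systems can be taken to be positive.*

**Proof.** See appendixes D and E.

Algorithm 1 may test all observed processes at once. The next result shows the cost of limiting the order.

**Theorem 5.**

1. *If $m\le N^{1/k}/(17\ln N)$, every estimator based on the members of $\mathcal U(G)$ of order at most $k$ recovers $G$ with probability $o(1)$.*
2. *Fix an integer $g\ge1$, let $k=3g+1$, and fix $\alpha>2/(k-1)$. If $m\ge N^\alpha$ and $n\ge17\ln N$, then with high probability $G$ can be recovered from $O((mn)^k)$ tests of order at most $k$.*

**Proof.** See appendix F.

In particular, for faithful systems, any method based on the pairwise discrepancy matrix needs $\Omega(\sqrt N/\log N)$ observed processes.

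## 8 Sample Complexity

Suppose that we have $T$ independent runs, with empirical law $\widehat P$, and a dictionary of at most $Q$ events for each observed process. The system has *margin $\rho>0$ up to order $k$* if, for each $a\in\mathcal U(G)$ of order between $2$ and $k$, some dictionary events satisfy inequality 6.1 with a gap of at least $\rho$.

Put $\delta=\rho/8$. Accept a vector $a$ of order $j\ge2$ when some dictionary events $A_i$, determined by $X_i^{a_i+1}$, satisfy

$$\widehat P\Big(\bigcap_iA_i\Big)-\delta>\prod_i\big(\widehat P(A_i)+\delta\big)^{1/(j-1)}.\tag{8.1}$$

**Theorem 6.** *Under this margin condition, the probability that the rule errs on any vector of order at most $k$ is at most $2(mQ)^ke^{-T\rho^2/32}$.*

**Proof.** By Hoeffding's inequality, outside an event of the stated probability, all intersections of at most $k$ dictionary events are estimated within $\delta$. Inequality 8.1 then implies inequality 6.1, so accepted vectors lie in $\mathcal U(G)$.

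Conversely, take events attaining the margin, and let $p$ and $q$ be the left and right sides of inequality 6.1. Then $p\ge q+8\delta$ and $P(A_i)\ge p$. The right side of inequality 8.1 is at most $q(1+2\delta/p)^2\le q+5\delta$. The left side is at least $p-2\delta\ge q+6\delta$. ∎

**Corollary 2.** *Run the systems of example 4 on the random graph of section 7, with $\theta$ fixed and $n=\lceil17\ln N\rceil$. The graph is recovered with high probability in each of these cases, for every sufficiently large constant $C$:*

1. *From $N^{O(1)}$ runs, if $m=\lceil N^\alpha\rceil$ for any fixed $\alpha>0$ and $\epsilon=N^{-C}$.*
2. *From $e^{O(\ln^3N)}$ runs, if $m=\lceil1500\Delta^2\ln N\rceil$ and $\epsilon=e^{-C\ln^3N}$.*

**Proof.** Use the events $\{X_{i,t}=1\}$. Take $k$ constant as in theorem 5 in the first case, and $k=m$ in the second. Inequality 6.2 holds, so theorem 6 applies with $\rho=\epsilon\theta^{kn}/2$. Theorems 5 and 4 finish the respective cases. ∎

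## 9 Conclusion

Higher-order onset times recover a random hidden network from logarithmically many observed processes, and this number is optimal up to a constant for fixed degree. Like the pairwise discrepancy, the method needs repeated runs from an independent start. Typicality is topological and relies on rare events, so it gives no uniform sample size.

Two questions remain open. One is the exact exponent in theorem 5, where our bounds differ by a factor of about two. The other is whether the second sample bound in corollary 2 can be made polynomial.

## Appendix A: Proof of Theorem 1

Realize the system on $G$ as in lemma 1. Replacing the entries of $\mathbf d_v$ that are at least $n$ by $\infty$ gives a member of $\mathcal U(G)$. Hence some node $\phi(v)$ of $G'$ satisfies

$$d_{G'}(\phi(v),i)\le d_G(v,i)\quad\text{whenever }i\in O\text{ and }d_G(v,i)<n.\tag{A.1}$$

Call $\xi_v$ *shared* if $\phi(v)$ is hidden. Otherwise $\phi(v)$ is an observed node with no children, and by inequality A.1 no other observed process uses $\xi_v$.

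Let $\Xi$ collect the shared variables, and let $\Xi_{i,t}$ collect those with $d_G(v,i)<t$. Given $\Xi$, the observed processes are independent. Moreover, the conditional law of $X_i^t$ depends only on $\Xi_{i,t}$. The conditional observed law is therefore

$$\prod_{i\in O}\prod_{t=1}^nP\big(dx_{i,t}\mid x_i^{t-1},\Xi_{i,t}\big).\tag{A.2}$$

On $G'$, let each hidden node $h$ draw at time 1 the variables $\xi_v$ with $\phi(v)=h$. At each later time, let it output everything that it and its parents previously held. Such a list can be encoded by one real number, or by a finite symbol when the $\xi_v$ have finitely many values.

By inequality A.1, the parents of $i$ hold $\Xi_{i,t}$ by time $t-1$. Node $i$ can thus use its kernel from expression A.2, which reproduces the observed law. ∎

## Appendix B: Proof of Theorem 2

Suppose that $G$ is learnable.

*Parts 1 and 2.* A witness $i$ for $(u,v)$ has $d(v,i)<d(u,i)$, so $\mathbf d_u\not\le\mathbf d_v$. The profiles are thus pairwise incomparable, which proves part 1.

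An arrow $u\to v$ implies $\mathbf d_u\le\mathbf d_v+1$. If the arrow is absent, every child of $u$ is a rival. A witness $i$ differs from $u$, so
$$d(u,i)=1+\min_{w\in\mathcal{CH}(u)}d(w,i)\ge d(v,i)+2.$$
Since $d(v,i)$ is finite, part 2 follows.

*Part 3.* The only profile below $e_i$ is $\mathbf d_i$. By part 2, the profiles below $b+1$ are those of $b$ and its parents. Each success in step 3 finds a new one.

If such a profile $c'$ is missing from $B$, incomparability gives indices with $c'_{i_c}<c_{i_c}$ for all $c\in B$, and step 3 succeeds. Thus step 3 finds exactly the parents, using at most $(\Delta+1)(m^{\Delta+1}+mn)$ tests. Every node has a path to a witness, so every node is reached.

*Uniqueness.* Let $\mathcal U(G')=\mathcal U(G)$. Each minimal element is the profile of a node of $G'$, after entries of at least $n$ are replaced by $\infty$. So $G'$ has at least $|V|$ nodes.

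Suppose that equality holds. Then no node of $G'$ is at distance $D+1\le n-1$ from an observed node, and hence none is at a greater finite distance. We may therefore identify the nodes of $G'$ and $G$ by their profiles. By part 2, each arrow of $G'$ is an arrow of $G$.

Conversely, take an arrow $u\to v$ of $G$ and a witness $i$. Then $d(u,i)=d(v,i)+1$. In $G'$, some child $w$ of $u$ has $d(w,i)=d(v,i)$. It is also a child in $G$ and cannot be a rival, so $w=v$. Hence $G'=G$.

*Necessity.* Suppose now that $(u,v)$ has no witness. If $u\to v$ is absent, then $d(v,i)\ge d(u,i)-1$ for all observed $i$, so adding the arrow changes no profile. If it is present, then whenever it begins a shortest path to an observed node, another arrow out of $u$ does too. Deleting it changes no profile. Either way, a different graph has the same nodes and the same onset set. ∎

## Appendix C: Proof of Theorem 3

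Let $a\notin\mathcal U(G)$ have order $k$. By lemma 1, the event $A_i$ is determined by the $\xi_v$ with $d(v,i)\le a_i$. No $\xi_v$ occurs for all $k$ indices. Lemma 2 with $q=k-1$ excludes inequality 6.1.

There are finitely many deadline vectors, and a finite intersection of open dense sets is open and dense. So fix $a\in\mathcal U(G)$ of order $k\ge2$. It suffices to show that the systems in which $a$ is coincident are open and dense.

Changing every kernel by at most $\eta$ changes $P$ by at most $|V|n\eta$ in total variation. Since inequality 6.1 is strict, openness follows.

For density, fix a system, a node $v$ with $\mathbf d_v\le a$, and $0<\epsilon\le\eta<1$. Choose a half-line $B$ of the alphabet so far out that, with probability at least $1-\epsilon$, no variable lies in $B$. Let $\nu$ be a law on $B$ with a density. Modify the system using independent coins:

- With probability $\epsilon$, draw $X_{v,1}$ from $\nu$.
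- Whenever a parent of $w$ lies in $B$ at time $t-1$, draw $X_{w,t}$ from $\nu$ with probability $\eta$.

Otherwise use the original kernels. The new system is within distance $\eta$ of the old one, and positivity is preserved. Call its law $P'$, and put $A_i=\{X_{i,d(v,i)+1}\in B\}$.

The two systems can be coupled to agree if the first coin fails and the original run avoids $B$. Hence $P'(A_i)\le2\epsilon$. On the other hand, all the $A_i$ occur if each $w$ with $d(v,w)<n$ has a successful coin at time $d(v,w)+1$. Hence $P'(\bigcap_iA_i)\ge\epsilon\eta^{|V|}$. For sufficiently small $\epsilon$, this exceeds $(2\epsilon)^{k/(k-1)}$. ∎

## Appendix D: Two Properties of the Random Graph

In this appendix, distances, children, and rivals refer to $H$. For distinct $u,v$, let $Z_r$ be the set of nodes reachable from a rival within $r$ steps, and put
$$W_r=W_r(u,v)=\{x:d(v,x)=r\}\setminus Z_r.$$
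Let $R$ be the largest integer with $\Delta^{R+1}\le N/100$.

**Lemma 4.** *With high probability, $|W_r(u,v)|\ge\Delta^r/5$ for all distinct $u,v$ and all $0\le r\le R$.*

**Proof.** Fix $u,v$. We have $W_0=\{v\}$ and

$$W_{r+1}=\mathcal{CH}(W_r)\setminus(Z_{r+1}\cup W_0\cup\dots\cup W_r).\tag{D.1}$$

Indeed, the predecessor of $x\in W_{r+1}$ on a shortest path from $v$ cannot lie in $Z_r$. Conversely, a node on the right has distance $s\le r+1$ from $v$ and lies outside $Z_s$. It belongs to $W_s$, which forces $s=r+1$.

First expose the values $\pi_j(u)$, which determine $Z_0$. At stage $r=0,\dots,R-1$, expose the remaining values at nodes of $Z_r$, which determine $Z_{r+1}$. Then expose, one at a time, the $\Delta|W_r|$ values at nodes of $W_r$. These are new, since $W_r$ is disjoint from $Z_r$ and from the earlier $W_s$.

Call one of these last values a *loss* if it lies in the set removed in equation D.1 or repeats another of them. With $\ell_r$ losses at stage $r$, we have $|W_{r+1}|=\Delta|W_r|-\ell_r$. Therefore

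$$\Delta^{-r}|W_r|\ge1-\sum_{s<R}\ell_s\Delta^{-s-1}\qquad(r\le R).\tag{D.2}$$

There are at most $\Delta+1$ rivals. At stage $r$, the number of values that would cause a loss is thus at most $(\Delta+2)\sum_{s\le r+1}\Delta^s\le3\Delta^{r+2}$. The same number bounds how many values of each permutation have been exposed, and it is below $N/2$. Each of the at most $\Delta^{r+1}$ trials is therefore a loss with conditional probability at most
$$p_r=6\Delta^{r+2}/N,\qquad\text{where }\sum_{r<R}p_r\le0.09.$$

The stages with $\Delta^{r+1}\le N^{1/8}$ contain $O(N^{1/8})$ trials, each with loss probability $O(N^{-7/8})$. Except with probability $O(N^{-9/4})$, they contain at most two losses. These contribute at most $2/\Delta\le2/3$ to the sum in inequality D.2.

At each later stage, $\ell_r$ is stochastically dominated by a binomial variable with parameters $\Delta^{r+1}$ and $p_r$. Hoeffding's inequality gives $\ell_r\Delta^{-r-1}\le p_r+N^{-1/32}$, except with probability $\exp(-2N^{1/16})$.

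As $R=O(\log N)$, the right side of inequality D.2 is at least $1/3-0.09-o(1)>1/5$ with probability $1-O(N^{-9/4})$. Take a union bound over the pairs. ∎

Call $H$ *expanding* if, for every node set $S$, at least $\min(|S|,N-|S|)/8$ nodes outside $S$ have a child in $S$.

**Lemma 5.** *With high probability, $H$ is expanding. In an expanding graph, all distances are at most $16\ln N$. As $H$ ranges over expanding graphs and $x$ over their nodes, the vector $(d(v,x))_{v\in L}$ takes at most $e^{5N}$ values.*

**Proof.** Let $A$ be the sum of the $\Delta$ permutation matrices and their transposes. Friedman (2008) proved that, for each fixed $\eta>0$, its second largest eigenvalue is at most $2\sqrt{2\Delta-1}+\eta$ with high probability. For $\Delta\ge3$ and small $\eta$, this is below $3\Delta/2$.

The cut of $S$ in $A$ then has weight at least
$$\frac\Delta2\cdot\frac{|S|(N-|S|)}N\ge\frac\Delta4\min(|S|,N-|S|).$$
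A permutation enters $S$ as often as it leaves, so half of this weight comes from entering arrows. Each outside node supplies at most $\Delta$ of them. This proves expansion.

Fix $x$. Let $b_r$ count the nodes $v$ with $d(v,x)\le r$, and let $\mu$ be the least $r$ with $b_r>N/2$. Expansion gives, for $s\ge0$,
$$b_{\mu-s}\le(8/9)^sN,\qquad N-b_{\mu+s}\le(7/8)^sN/2.$$
Since $b_0=1$ and $1/\ln(9/8)+1/\ln(8/7)<16$, the distance bound follows. Also
$$\sum_v|d(v,x)-\mu|=\sum_{s\ge1}b_{\mu-s}+\sum_{s\ge0}(N-b_{\mu+s})\le12N.$$
Choosing $\mu$, the signs, and the absolute deviations gives at most $N2^N\binom{13N}{N}\le N(26e)^N\le e^{5N}$ vectors. ∎

## Appendix E: Proof of Theorem 4

*Part 1.* Condition on an $H$ satisfying lemmas 4 and 5. Then $D\le16\ln N+1$, so $n\ge D+2$ for large $N$.

Let $u,v$ be hidden, and suppose that an observed node $i$ has its parent in $W_R(u,v)$. Then $v$ is strictly closer to $i$ than every hidden rival is. Since $u\notin W_R(u,v)$, the node $i$ is not a rival, and no observed rival can reach it. So $i$ is a witness.

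We have $|W_R|\ge\Delta^R/5\ge N/(500\Delta^2)$. The probability that some hidden pair lacks a witness is therefore at most $N^2e^{-m/(500\Delta^2)}\le1/N$.

If $v$ is observed, it is its own witness. If $v$ is hidden and $u$ is observed, any other observed node is a witness, since all distances in $H$ are finite. Thus $G$ is learnable, and theorem 2 applies.

*Part 2.* A given labeled graph $H$ arises from at most $(\Delta+1)^{\Delta N}$ tuples of permutations, because $\pi_j(v)$ must be $v$ or a child of $v$. Hence, for any fixed graph $G_0$,

$$\Pr(G\cong G_0)\le\frac{N!\,(\Delta+1)^{\Delta N}}{(N!)^\Delta}=e^{-(\Delta-1)N\ln N+O(N)}.\tag{E.1}$$

For each possible onset set, choose one graph having it and a faithful binary system on that graph, using example 4. By theorem 1, every graph in the model with that onset set has a finite-alphabet system with the same observed law. That system is faithful too. Under this assignment, the observed law is a function of $\mathcal U(G)$.

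The onset set is determined by the distances to the $m$ parents of the observed nodes. By lemma 5, it takes at most $e^{5Nm}$ values when $H$ is expanding. A deterministic estimator therefore succeeds with probability at most
$$o(1)+e^{5Nm-(\Delta-1)N\ln N+O(N)}=o(1).$$
For a randomized estimator, condition on its randomness.

Finally, fix a sample size $T$, and mix each kernel with a small multiple of the uniform law on its alphabet. The systems become positive. If the multiple is small enough, they remain faithful by the openness argument of appendix C, and the law of $T$ runs changes by at most $1/N$. ∎

## Appendix F: Proof of Theorem 5

*Part 1.* When $H$ is expanding, capping the finite entries of $a$ at $\lfloor16\ln N\rfloor+1$ does not affect membership in $\mathcal U(G)$. There are at most $(17m\ln N)^k\le N$ capped vectors of order at most $k$. The estimator thus has at most $2^N$ possible inputs, and inequality E.1 gives the claim.

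*Part 2.* Call a deadline vector an *address* of $v$ if it has order at most $k-1$ and $v$ is the only node whose profile lies below it.

**Step 1: Addresses suffice.** By theorem 4, we may assume that $G$ is learnable and $n\ge D+2$. For $a\in\mathcal U(G)$ of order at most $k-1$, define
$$a^*_j=\min\{d(v,j):\mathbf d_v\le a\}.$$
This is the least $s$ such that replacing $a_j$ by $\min(a_j,s)$ leaves the vector in $\mathcal U(G)$. Tests of order at most $k$ therefore determine $a^*$, and there are $O((mn)^k)$ such tests in all.

Every $a^*$ lies below a profile, and an address of $v$ gives $a^*=\mathbf d_v$. The profiles are pairwise incomparable. So if every node has an address, the profiles are exactly the maximal vectors among the $a^*$. Theorem 2 then supplies the arrows.

An observed node $i$ has address $e_i$. It remains to find addresses for hidden nodes.

**Step 2: Many candidates exist.** Work in $H$. Choose $\beta$ with $2/(3g)<\beta<\min(\alpha,1)$, and put $r=\lfloor(1-\beta)\log_\Delta N\rfloor$. Choose a constant $b$ with $\Delta^{b-1}\ge10g$. For large $N$, we have $b<r\le R$.

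Fix $v$, and let $J=\min(3,|\mathcal{CH}(v)|)$. The values $\pi_j(v)$ are independent and uniform, so $\Pr(J=2)=O(1/N)$ and $\Pr(J<2)=O(1/N^2)$. With high probability, $J\ge2$ at every node.

A word over $\{1,\dots,\Delta\}$ specifies a walk from $v$, obtained by applying the corresponding permutations in turn. A *fan* is a tuple of $Jg$ words of length $r$ with these properties:

- There are $J$ first letters, each used $g$ times.
- The prefixes of length $b$ are distinct.
- Distinct prefixes, including the empty one, lead to distinct nodes.
- No prefix of length at least two leads to a child of $v$.

Its walks form a tree with $J$ branches at $v$.

Let $S=\{x:d(v,x)=r\}$. Take a shortest-path tree from $v$, and label each of its arrows by one permutation producing it. By lemma 4 for the pair $(v,c)$, at least $\Delta^{r-1}/5$ nodes of $S$ lie beneath each child $c$. At most $\Delta^{r-b}$ lie beneath any node of depth $b$.

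Choose $g$ nodes of $S$ beneath each of $J$ children, with distinct ancestors at depth $b$. Each choice has at least $\Delta^{r-1}/5-g\Delta^{r-b}\ge\Delta^{r-1}/10$ options. Hence at least $c_0\Delta^{rJg}$ tuples in $S^{Jg}$ are the endpoints of fans, where $c_0=(10\Delta)^{-3g}$.

**Step 3: Few candidates are ambiguous.** Call a fan *ambiguous* if some $w\ne v$ reaches all its endpoints within $r$ steps. In this step we do not condition on lemma 4. Fix a tuple of words, expose the values at $v$ and along the walks, and suppose that they form a fan.

Suppose that $w\ne v$ reaches an endpoint within $r$ steps and lies outside that endpoint's branch. Follow a shortest path from $w$ backward from the endpoint until it departs from the tree path. It must depart before reaching $v$, since otherwise its length would exceed $r$. So it enters a tree node $z$, of some depth $s\ge1$, by a nontree arrow $y\to z$ with $d(w,y)\le s-1$. By the last property of a fan, this arrow comes from an unexposed value.

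In each branch not containing $w$, there is thus either one such entry node of depth at most $b$, or $g$ distinct deeper ones, one on each walk.

Explore from $w$ in breadth-first order to depth $r$. An entry at depth $s$ must occur among the first $2\Delta^s$ new exposures. Each new value equals a specified node with conditional probability at most $2/N$. Specified distinct entry nodes, of depths $s_1,s_2,\dots$, therefore occur with probability at most $\prod_j(4\Delta^{s_j}/N)$.

Summing over the possible entry nodes, each branch not containing $w$ contributes a factor of at most
$$\tau=O(1/N)+(6\Delta^r/N)^g=O(N^{-2/3-\sigma})$$
for some constant $\sigma>0$. Only $O(\log N)$ choices of $w$ lie in the tree, each in one branch. The conditional probability of ambiguity is thus at most
$$N\tau^J+O(\log N)\,\tau^{J-1}.$$

This is $o(1/N)$ for $J=3$. It is $o(1)$ for $J=2$, an event of probability $O(1/N)$. On the event $J\ge2$, the fraction of the $\Delta^{rJg}$ word tuples that are ambiguous fans therefore contributes $o(1/N)$ in expectation. By Markov's inequality and a union bound, with high probability this fraction is below $c_0/2$ for every $v$.

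**Step 4: The observed nodes supply an address.** Fix an $H$ with the properties found in steps 2 and 3. Since $|S|\le\Delta^r$, at least a fraction $c_0/2$ of the tuples in $S^{Jg}$ are endpoints of unambiguous fans.

Also $|S|=\Omega(N^{1-\beta})$. By the Chernoff bound, $\Omega(N^{\alpha-\beta})$ observed nodes have their parent in $S$, except with probability $\exp(-\Omega(N^{\alpha-\beta}))$. Given which nodes these are, their parents are independent and uniform on $S$.

Divide these observed nodes into disjoint tuples of size $Jg$. Except with probability $\exp(-\Omega(N^{\alpha-\beta}))$, the parents of some tuple are the endpoints of an unambiguous fan. Give the nodes of that tuple the deadline $r+1$ and all others $\infty$. No observed node reaches two distinct observed nodes, so the result is an address of $v$, of order $Jg\le k-1$. A union bound over $v$ completes the proof. ∎

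## References

Anandkumar, A., Hassidim, A., & Kelner, J. (2013). Topology discovery of sparse random graphs with few participants. *Random Structures and Algorithms, 43*. arXiv:1102.5063.

Boeken, P., Forré, P., & Mooij, J. M. (2024). *Are Bayesian networks typically faithful?* arXiv:2410.16004.

Dai, H., Albrecht, I., Spirtes, P., & Zhang, K. (2026). *Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: Characterization and learning.* arXiv:2603.04780.

Etesami, J., Kiyavash, N., & Coleman, T. (2016). Learning minimal latent directed information polytrees. *Neural Computation, 28*, 1723–1768.

Evans, R. J. (2016). Graphs for margins of Bayesian networks. *Scandinavian Journal of Statistics, 43*. arXiv:1408.1809.

Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability, 20*, 1893–1901.

Friedman, J. (2008). A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs of the American Mathematical Society, 195*(910).

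Gnecco, N., Meinshausen, N., Peters, J., & Engelke, S. (2021). Causal discovery in heavy-tailed models. *Annals of Statistics, 49*. arXiv:1908.05097.

Mathieu, C., & Zhou, H. (2021). *A simple algorithm for graph reconstruction.* arXiv:2112.04549.

Mogensen, S. W., & Hansen, N. R. (2020). Markov equivalence of marginalized local independence graphs. *Annals of Statistics, 48*, 539–559.

Quinn, C. J., Kiyavash, N., & Coleman, T. P. (2015). Directed information graphs. *IEEE Transactions on Information Theory, 61*, 6887–6909.

Renou, M.-O., Wang, Y., Boreiri, S., Beigi, S., Gisin, N., & Brunner, N. (2019). Limits on correlations in networks for quantum and no-signaling resources. *Physical Review Letters, 123*. arXiv:1901.08287.

Salehkaleybar, S., Etesami, J., Kiyavash, N., & Zhang, K. (2018). Learning vector autoregressive models with latent processes. In *Proceedings of the AAAI Conference on Artificial Intelligence*. arXiv:1702.08575.

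Sepehr, F., & Materassi, D. (2019). An algorithm to learn polytree networks with hidden nodes. In *Advances in Neural Information Processing Systems, 32*.

Steudel, B., & Ay, N. (2015). Information-theoretic inference of common ancestors. *Entropy, 17*. arXiv:1010.5720.

Yao, W., Sun, Y., Ho, A., Sun, C., & Zhang, K. (2022). Learning temporally causal latent processes from general temporal data. In *International Conference on Learning Representations*. arXiv:2110.05428.
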